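# A Short Proof of the Dynamic Programming Theorem for Finite Horizon Mixed Risk-Neutral/Minimax Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the minimization of expected total cost, subject to an achievable bound on worst-case total cost, in a partially observed Markov Decision Process (MDP) with finite state, control and observation spaces and a finite horizon. We give a short, self-contained proof of the dynamic programming theorem of Coraluppi and Marcus, including the optimality of separated policies among all feasible policies, randomized or not. The proof rests on one identity between finite sets of vectors, in which the distribution of the state does not appear. Minimizing a linear function over these sets gives the dynamic programming equation. It also gives the concavity and piecewise linearity of the value function in that distribution.

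**Key Words:** Stochastic Control, Minimax Control, Markov Decision Processes, Dynamic Programming

## 1 Introduction

A controller for a stochastic system may be judged by its average cost or by the largest cost it can incur. The first criterion leads to risk-neutral control, and the second to minimax control. Coraluppi and Marcus [6] combine the two by minimizing the average under a bound on the largest cost. Their main result, Theorem 1 of [6], is a finite horizon dynamic programming theorem for partially observed MDPs. Its information state pairs the conditional distribution of the state with the minimax information state of [2] and [5]. Their Theorems 2 and 3 show that the value function is concave and piecewise linear in the distribution.

Related problems have been studied since. The discounted infinite horizon problem is treated in [4], with a scalar record of the distance to the bound. Fully observed problems with almost sure constraints are reduced in [11] to unconstrained ones, by adding the accumulated cost to the state. Constraints on expected costs are considered in [8] and [7], the latter through a recursion for sets of achievable values.

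In this paper we prove Theorems 1–3 of [6] together, by reversing the order of the argument. In [6] the dynamic programming equation comes first, and the vectors that represent the value function are obtained from it. We start from the vectors, and obtain the equation from them.

The tools are classical. Cost vectors of policies go back to [12]. Their description by policy trees, and the resulting proof of piecewise linearity for unconstrained problems, can be found in [9]. Sums of sets of such vectors are used in [3]. Our contribution is to observe that these sets, when indexed by the minimax information state, satisfy an exact recursion under the worst-case constraint, and that this recursion proves the theorem.

Section 2 fixes the model and the two information states. The results are stated and proved in Section 3, and Section 4 compares the proof with earlier ones. A brief conclusion follows.

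## 2 Risk-Neutral and Minimax Information States

Let $X$, $U$ and $Y$ be finite sets of states, controls and observations. If control $u$ is applied in state $x$, the system moves to $x'$ and produces the observation $y$ with probability

$$T_{xx'}(u,y)=P_{xx'}(u)\,Q_{x'y}(u),$$

where $P(u)$ and $Q(u)$ are the transition and observation matrices. Fix a horizon $N$, and write the cost from time $k$ onward as

$$C_{k,N}=\sum_{l=k}^{N-1}c_l(x_l,u_l)+c_N(x_N). \tag{1}$$

We regard $c_k(u)=c_k(\cdot,u)$ and $c_N$ as column vectors. Elements $\pi$ of the set $\Pi$ of distributions on $X$ are row vectors.

A *deterministic policy from time $k$* specifies each $u_l$, $k\le l<N$, as a function of $(y_{k+1},\ldots,y_l)$. There are finitely many of these, and for $k=N$ there is only the empty one. A general *policy from time $k$* is a deterministic one drawn at random, independently of the system. As in [10], this includes policies that randomize at every step, since a control can be drawn in advance for each of the finitely many histories.

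For a policy $\mu$ from time $0$ and an initial distribution $\pi_0$, the *risk-neutral* and *minimax* objectives are

$$J(\mu,\pi_0)=E^{\mu,\pi_0}[C_{0,N}],\qquad \bar J(\mu,\pi_0)=\max C_{0,N}, \tag{2}$$

where the maximum is over trajectories of positive probability.

The risk-neutral information state is updated by $\pi_{k+1}=r(\pi_k,u_k,y_{k+1})$. Here $\sigma(\pi,u,y)\ge0$ denotes the sum of the entries of $\pi T(u,y)$, and $r(\pi,u,y)\in\Pi$ is defined by

$$\pi T(u,y)=\sigma(\pi,u,y)\,r(\pi,u,y). \tag{3}$$

When $\sigma=0$, any choice of $r$ satisfies (3), and we fix one.

The minimax information state is a vector $s\in(\mathbb R\cup\{-\infty\})^X$. Initially $s_0[x]=0$ if $\pi_0[x]>0$, and $s_0[x]=-\infty$ otherwise. It is updated by $s_{k+1}=f_k(s_k,u_k,y_{k+1})$, where

$$f_k(s,u,y)[x']=\max\{\,s[x]+c_k(x,u)\;:\;T_{xx'}(u,y)>0\,\} \tag{4}$$

and $\max\emptyset=-\infty$.

We take (3) and (4) as definitions. No sufficiency property of either information state is assumed.

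## 3 The Mixed Problem on a Finite Horizon

Fix a real number $\eta$. The problem is to minimize $J(\mu,\pi_0)$ subject to $\bar J(\mu,\pi_0)\le\eta$. In [6] the bound is written $\eta(s_0)$, which is a number once $\pi_0$ is given.

### 3.1 Dynamic Programming

Let $M_k(s)$ be the set of policies from time $k$ such that, for every $x\in X$,

$$s[x]+C_{k,N}\le\eta\quad\text{on every trajectory of positive probability started at }x_k=x. \tag{5}$$

States with $s[x]=-\infty$ impose no condition, so $M_0(s_0)$ consists of the policies with $\bar J(\mu,\pi_0)\le\eta$.

We call $s$, and any pair $g=(\pi,s)$, *feasible* at time $k$ if $M_k(s)\neq\emptyset$. For $k<N$, let $U_k(s)$ be the set of controls with which some policy in $M_k(s)$ can begin. For feasible $g$, the value function is

$$V_k(\pi,s)=\min_{\mu\in M_k(s)}E^{\mu,\pi}[C_{k,N}], \tag{6}$$

where $x_k$ has distribution $\pi$.

A *separated* policy chooses $u_l$ as a function of $l$ and $g_l=(\pi_l,s_l)$. Started from $g_k=g$, it is a deterministic policy from time $k$.

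**Theorem 1 (Dynamic Programming).** For all feasible $g=(\pi,s)$, the minimum in (6) is attained, and

$$V_N(\pi,s)=\pi\cdot c_N, \tag{7}$$

$$V_k(\pi,s)=\min_{u\in U_k(s)}\Big\{\pi\cdot c_k(u)+\sum_{y}\sigma(\pi,u,y)\,V_{k+1}\big(r(\pi,u,y),f_k(s,u,y)\big)\Big\},\quad k<N. \tag{8}$$

Let $\mu^\star$ be any separated policy that selects a minimizer in (8) at every feasible pair. Started from any feasible $g$ at any time $k$, it belongs to $M_k(s)$ and attains the minimum in (6). In particular, if any policy satisfies $\bar J(\mu,\pi_0)\le\eta$, then $\mu^\star$ does, and it minimizes $J(\mu,\pi_0)$ among all such policies.

**Proof.** For a deterministic policy $\mu$ from time $k$, let $\alpha^\mu[x]$ be the expectation of $C_{k,N}$ starting at $x_k=x$. Let $A_k(s)$ be the finite set of vectors $\alpha^\mu$ with $\mu\in M_k(s)$ deterministic. A randomized policy lies in $M_k(s)$ exactly when every deterministic policy it may draw does, and its expected cost is an average of theirs. Hence

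$$V_k(\pi,s)=\min_{\alpha\in A_k(s)}\pi\cdot\alpha. \tag{9}$$

For $k=N$ this is (7).

For $k<N$, a deterministic policy $\mu$ is a control $u$ together with one freely chosen deterministic policy $\mu^y$ from time $k+1$ for each $y$. From state $x$ it pays $c_k(x,u)$, passes to $(x',y)$ with probability $T_{xx'}(u,y)$, and continues as $\mu^y$ from $x'$. Therefore

$$\alpha^\mu=c_k(u)+\sum_yT(u,y)\,\alpha^{\mu^y}, \tag{10}$$

$$\mu\in M_k(s)\iff\mu^y\in M_{k+1}(f_k(s,u,y))\ \text{ for all }y. \tag{11}$$

Indeed, both sides of (11) say that $s[x]+c_k(x,u)+C\le\eta$ whenever $T_{xx'}(u,y)>0$ and $C$ is a cost that $\mu^y$ can incur from $x'$. The right side simply takes the maximum over $x$ first. Thus $u\in U_k(s)$ exactly when every $f_k(s,u,y)$ is feasible at time $k+1$, and

$$A_k(s)=\bigcup_{u\in U_k(s)}\Big(c_k(u)+\sum_yT(u,y)\,A_{k+1}(f_k(s,u,y))\Big), \tag{12}$$

where a sum of sets consists of all sums with one term from each set.

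Now minimize $\pi\cdot\alpha$ over both sides of (12). For each $u$ the terms of the sum are minimized separately, and $\pi T=\sigma r$ with $\sigma\ge0$. By (9), the result is (8).

The claim about $\mu^\star$ follows by backward induction, and is trivial at time $N$. At time $k<N$, the policy selects a minimizer $u\in U_k(s)$, and continues after $y$ from the feasible pair $(r(\pi,u,y),f_k(s,u,y))$. By induction, each continuation is feasible and attains $V_{k+1}$ at its pair. So $\mu^\star\in M_k(s)$ by (11). By (10) and (3), its expected cost is the expression in braces in (8), which equals $V_k(\pi,s)$. □

Theorem 1 is Theorem 1 of [6], with two differences of presentation.

First, the value function is written there as an expectation conditional on $g_k=g$, under a policy that started at time $0$. This gives the same value. Under a deterministic policy, the probability of observing $y_1,\ldots,y_k$ and having $x_k=x$ is the $x$th entry of $\pi_0T(u_0,y_1)\cdots T(u_{k-1},y_k)$. By (3), this vector is a multiple of $\pi_k$. Given $g_k=(\pi,s)$, the state $x_k$ therefore has distribution $\pi$, independently of the past observations and of the policy drawn. What remains of the policy is then a policy from time $k$ in our sense, and any policy from time $k$ can serve as the remainder. Likewise, $\sigma$ is the probability of the next observation, so the expression in braces in (8) is $E[c_k(x_k,u)+V_{k+1}(g_{k+1})\mid g_k=g]$.

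Second, we allow every pair $(\pi,s)$, and let $s$ determine the starting states in (5). Along any history of positive probability, (3) and (4) show inductively that $s_k[x]>-\infty$ exactly when $\pi_k[x]>0$. There, (5) is the constraint (10) of [6]. Allowing the other pairs lets $\pi$ range over all of $\Pi$ with $s$ fixed, as the next result requires.

### 3.2 Structure of the Value Function

Theorems 2 and 3 of [6] need no further work.

**Theorem 2 (Concavity and Piecewise Linearity).** If $s$ is feasible at time $k\le N$, then $V_k(\cdot,s)$ is concave and piecewise linear on $\Pi$.

**Proof.** By (9), it is the minimum of finitely many linear functions, indexed by a set that does not depend on $\pi$. □

The recursion (12) also decides feasibility. It starts from $A_N(s)=\{c_N\}$ if $\max_x(s[x]+c_N(x))\le\eta$, and from $A_N(s)=\emptyset$ otherwise. A sum of sets is empty as soon as one summand is empty, so the union in (12) may be taken over all of $U$. The feasible controls are those that contribute a nonempty set.

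## 4 Comparison with Earlier Proofs

The shortest earlier argument that we know for Theorem 1 is the one in [6]. It conditions on the next observation, and then moves the minimization over constrained policies inside the conditional expectation. The displayed calculation is brief, but this exchange depends on two facts. The information state must be sufficient for both the objective and the constraint. Also, continuations chosen separately for different observations must combine into a feasible policy. The argument draws on the risk-neutral and minimax theories for the first fact, and leaves the second implicit. Concavity then takes a lemma of [1] and an induction, and piecewise linearity takes another induction.

The proof above uses neither theory, nor the lemma of [1]. The constraint is handled by the single equivalence (11). The exchange becomes the minimization of a linear function over a sum of finite sets. The two structural inductions disappear, because (9) is available before the dynamic programming equation.

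The arguments of [4] and [11] first restrict the controls allowed after each history, and then solve an expected cost problem over those controls. The optimality proof in [11] combines a forward induction for the constraint with a backward induction for the value. In our proof the restriction comes out of (12), and one induction verifies feasibility and optimality together.

Both of those papers record the accumulated cost by a single number for each constraint. When costs are hidden, the largest accumulated cost does not determine the feasible controls. To see this, take $X=U=\{1,2\}$, $P(u)=I$, a single observation, $N=2$, $\eta=1$ and $\pi_0=(\tfrac12,\tfrac12)$. Let $c_2=0$, and let the running cost be $1$ if $x=u$ and $0$ otherwise. The two choices of $u_0$ give $s_1=(1,0)$ and $s_1=(0,1)$, with the same $\pi_1$ and the same largest entry. The only feasible control at time $1$ is $2$ in the first case and $1$ in the second. This is why the sets in (12) are indexed by the whole vector $s$.

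## 5 Conclusion

For finite spaces and a finite horizon, the cost vectors of feasible policies satisfy the recursion (12). Minimizing a linear function over these vectors gives the dynamic programming equation of [6], an optimal separated policy, and the concavity and piecewise linearity of the value function. The results of [6] on the infinite horizon and on efficient families of policies are not addressed here.
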